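\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb R}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\lV}{\underline V}

\title{Global Feasibility Correction and Stability Certification for Approximate Nonlinear MPC of Cooperative Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Infeasible neural-network predictions in nonlinear model predictive control can be corrected by successive linearisation, but the usual guarantees are local. We prove global guarantees for single-input cooperative chains of any length, such as tanks in series, with interval constraints on the input, the two end states and the terminal state. Although the problem is nonconvex, its largest constraint violation has no spurious local minimiser. A regularised correction converges to a global minimiser from every prediction, with a quadratic final rate and without a constraint qualification. For objectives of maximum type, linear programming gives a global suboptimality bound that is exact at the optimum, and the value function attains its maximum over a box of initial states at a vertex. With a contractive terminal box and linear growth bounds on the inverse dynamics and the predictor, this yields exponential stability using a uniformly bounded number of corrections per sample. The constants may depend on the horizon. We also prove a converse. Among single-input sign patterns in which the input reaches every state, only cooperative chains with path constraints at their ends avoid spurious minimisers for all nonlinearities, horizons and stage-dependent bounds.
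\end{abstract}

\section{Introduction}

In nonlinear model predictive control (NMPC), every control action requires the solution of a constrained optimisation problem that is generally nonconvex. Practical solvers use local information. They may stop at an infeasible point although the problem is feasible, and they do not report how far their output is from the global optimum. A neural network trained to predict the solution \cite{Parisini1995} saves computation but faces both difficulties.

For linear MPC, convex duality bounds the suboptimality of a feasible prediction \cite{Zhang2019}. For nonlinear MPC, guarantees have been obtained by combining a robust design with a statistical or deterministic bound on the approximation error \cite{Hertneck2018,Tokmak2023,Alsmeier2026}, so they depend on the accuracy of the predictor. Schemes that store a backup trajectory \cite{Hose2025,Clement2026} tolerate inaccurate predictions, but must be given a feasible trajectory to start from. The same is true of successive convex inner approximation \cite{DoffSotta2022}.

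Another approach corrects the prediction using linearised constraints \cite{Vaupel2020}. Our starting point is the work of Wang, Margellos and Cannon \cite{Wang2026}, who iterate this correction. They prove convergence when the prediction is close to a feasible point satisfying the linear independence constraint qualification. They derive practical stability from a uniform bound on cost suboptimality, which they estimate by branch-and-bound and scenario optimisation. As they point out, the resulting bound may fail on a small set of states and therefore does not establish closed-loop stability. Their method nevertheless performs very well on a coupled-tanks system.

The local theory of such iterations is classical \cite{Robinson1972,BurkeFerris1995,Drusvyatskiy2018}, and finite termination is known when infeasible stationary points are excluded by assumption \cite{Mayne1981}. The difficulty is to verify this assumption for a given plant. Monotone systems with convex dynamics lead to convex problems when the state constraints are upper bounds \cite{Rantzer2014}. This does not cover two-sided bounds, or the tank dynamics, which are neither convex nor concave.

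We therefore ask for which plants linearisation alone suffices to restore feasibility and bound suboptimality \emph{globally}. We show that it suffices for single-input cooperative chains with interval constraints on the input, the end states and the terminal state, and with objectives of maximum type. For these problems we obtain an exact duality theorem, a deterministic certificate for regions of initial states, convergence of the correction from any prediction, and, under terminal and growth conditions, exponential stability. We also show that no other single-input sign pattern in which the input reaches every state excludes spurious minimisers for all models, horizons and bounds.

The key fact is that the difference between any two trajectories has the same signs, on all constrained variables, as some solution of the system linearised along any third trajectory. Its ingredients are known. They are the total positivity of tridiagonal cooperative systems \cite{Schwarz1970,Margaliot2019}, the fixed signs of minors of planar networks \cite{Lindstrom1973,Postnikov2006}, and the relation between minors and sign vectors \cite{Rockafellar1969}, which has also been used to prove injectivity of nonlinear maps \cite{Muller2016}. Our lower bound is an analogue of the de la Vall\'ee Poussin bound in nonlinear Chebyshev approximation \cite{Braess1986}. We are not aware of earlier work that derives global guarantees for constrained NMPC from these ideas.

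Section~\ref{sec:setting} states the problem and the sign property. Section~\ref{sec:certification} derives the certificates, and Section~\ref{sec:correction} treats the correction and closed-loop stability. Section~\ref{sec:necessity} gives the converse, Section~\ref{sec:tanks} verifies the assumptions for the coupled tanks, and Section~\ref{sec:conclusion} concludes. Appendices~\ref{app:signs} and~\ref{app:necessity} contain the proofs of the sign property and the converse.

\section{NMPC of Cooperative Chains}
\label{sec:setting}

Consider the system
\begin{equation}
    x_{k+1}=f(x_k,u_k),\qquad x_k\in\R^n,\quad u_k\in\R.
\end{equation}
Since infeasible predictions will be simulated, we take $f$ to be defined and twice continuously differentiable everywhere. We write $w=(w_0,\ldots,w_n)=(u,x)$ and order the columns of Jacobians accordingly.

\begin{definition}\label{def:chain}
A twice continuously differentiable, globally Lipschitz system $\dot x=F(w)$ is a \emph{cooperative chain} if
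\begin{enumerate}
\item $F_i$ depends only on $w_{i-1}$, $w_i$ and, for $i<n$, $w_{i+1}$;
\item each $\partial F_i/\partial w_{i-1}$ is positive everywhere;
\item each $\partial F_i/\partial w_{i+1}$ is either positive everywhere or identically zero.
\end{enumerate}
It is a \emph{cascade} if all the derivatives in the last condition vanish.
\end{definition}

Examples include tanks in series and spatially discretised scalar reaction--diffusion equations on an interval, actuated at one end. The sign of $\partial F_i/\partial w_i$ is unrestricted, so the plant may be unstable or have several equilibria. We use only the following property of the sampled dynamics.

\begin{assumption}\label{ass:tn}
There is a set $\mathcal M\subseteq\R^{n\times(n+1)}$ on which each minor is either always positive or always zero, such that $Df(w)\in\mathcal M$ for all $w$. Moreover, for all $w,w'$ there exists $M\in\mathcal M$ with
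\begin{equation}\label{eq:secant}
    f(w')-f(w)=M(w'-w).
\end{equation}
\end{assumption}

\begin{proposition}\label{prop:chains}
Assumption~\ref{ass:tn} holds in each of the following cases, where $\Delta t>0$ is the sampling period:
\begin{enumerate}
\item[(a)] $f$ is the exact zero-order-hold discretisation of a cooperative chain, for any $\Delta t$;
\item[(b)] $f=x+\Delta t\,F$ for a cascade, and $\partial f_i/\partial w_i>0$ everywhere for all $i$;
\item[(c)] $f=x+\Delta t\,F$ for a cooperative chain, and $\partial f_i/\partial w_i>\sum_{l\neq i}\partial f_i/\partial w_l$ everywhere for all $i$.
\end{enumerate}
\end{proposition}

Fix a horizon $N$. An initial state $x$ and an input sequence $\bu=(u_0,\ldots,u_{N-1})$ generate predicted states $x_j$ with components $x_{j,i}$. We allow constraints and costs on the variables
\begin{equation}\label{eq:variables}
\begin{aligned}
    &u_j, &&0\leq j<N,\\
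    &x_{j,1},\ x_{j,n}, &&1\leq j<N,\\
    &x_{N,i}, &&1\leq i\leq n,
\end{aligned}
\end{equation}
which we collect in a vector $y(x,\bu)$ with entries $y_e$. For $n\leq2$, these are all the predicted states and inputs.

For longer chains, bounds on the interior states are sometimes implied by the others. Indeed, $f$ is order preserving by \eqref{eq:secant}. If the upper bounds satisfy $f_i(\overline x,\overline u)\leq\overline x_i$ for $1<i<n$, and the lower bounds satisfy the reverse inequalities, then the interior bounds are redundant for initial states within the bounds.

We consider objectives of \emph{maximum type},
\begin{equation}\label{eq:objective}
    J(x,\bu)=\max_{1\leq r\leq m}h_r(x,\bu),\qquad
    h_r=\alpha_r y_{e(r)}-\beta_r,
\end{equation}
where $\alpha_r\neq0$ and every input occurs with coefficients of both signs. Then $J(x,\cdot)$ is coercive, and
\begin{equation}
    V(x)=\min_{\bu\in\R^N}J(x,\bu)
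\end{equation}
is attained. The main example is the \emph{largest violation} of interval constraints $\underline y_e\leq y_e\leq\overline y_e$, for which the $h_r$ are $y_e-\overline y_e$ and $\underline y_e-y_e$. These constraints are feasible at $x$ exactly when $V(x)\leq0$, and strictly feasible exactly when $V(x)<0$. A stabilising cost of the form \eqref{eq:objective} is given in Section~\ref{sec:stability}.

For $p=(x,\bu)$, let $Y(p)=(x,y(x,\bu))$. The function $\sgn$ acts componentwise, with values in $\{-1,0,1\}$.

\begin{theorem}[Sign invariance]\label{thm:signs}
Under Assumption~\ref{ass:tn}, the set
\begin{equation}
    \{\sgn(DY(p)d):d\in\R^{n+N}\}
\end{equation}
does not depend on $p$, and contains $\sgn(Y(p')-Y(p''))$ for all $p',p''$.
\end{theorem}

Proposition~\ref{prop:chains} and Theorem~\ref{thm:signs} are proved in Appendix~\ref{app:signs}. Each $h_r$ depends on a single entry of $Y$. Hence, if some distant input sequence decreases a given collection of the $h_r$, then an arbitrarily small change of the inputs also decreases all of them.

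\section{Suboptimality Certification without Branching}
\label{sec:certification}

\subsection{An Exact Lower Bound on the Value Function}

Call a nonempty set $S\subseteq\{1,\ldots,m\}$ \emph{blocking} if there is no $d\in\R^N$ such that
\begin{equation}\label{eq:blocking}
    D_{\bu}h_r(x,\bu)\,d<0\qquad\text{for all }r\in S.
\end{equation}
Since $Y$ includes the initial state, Theorem~\ref{thm:signs} shows that this property does not depend on $(x,\bu)$. It can be tested by a linear programme built from one fixed linearisation, for example at an equilibrium. Define
\begin{equation}\label{eq:lower}
    \lV(x,\bu)=\max_{S\text{ blocking}}\ \min_{r\in S}h_r(x,\bu).
\end{equation}
The full index set is blocking, as is every superset of a blocking set. Thus $\lV(x,\bu)$ is the largest $t$ for which $\{r:h_r(x,\bu)\geq t\}$ is blocking. Bisection computes it from one simulation and $O(\log m)$ linear programmes.

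We call $r$ \emph{active} at $\bu$ if $h_r(x,\bu)=J(x,\bu)$.

\begin{theorem}[Exact duality]\label{thm:duality}
Suppose Assumption~\ref{ass:tn} holds and $J$ has the form \eqref{eq:objective}. For all $x$ and $\bu$,
\begin{equation}\label{eq:sandwich}
    \lV(x,\bu)\leq V(x)\leq J(x,\bu).
\end{equation}
At every local minimiser of $J(x,\cdot)$, the active set is blocking and both inequalities are equalities. In particular, every local minimiser is global. Moreover, for any minimiser $\bu^\star$,
\begin{equation}\label{eq:tightness}
    J(x,\bu)-\lV(x,\bu)
    \leq2\max_r|h_r(x,\bu)-h_r(x,\bu^\star)|.
\end{equation}
\end{theorem}

\begin{proof}
Suppose $\min_{r\in S}h_r(x,\bu)>V(x)$. Then $h_r(x,\bu^\star)<h_r(x,\bu)$ for all $r\in S$. By Theorem~\ref{thm:signs}, some direction at $(x,\bu)$ reproduces the signs of $Y(x,\bu^\star)-Y(x,\bu)$. Its initial-state component is zero, and its input component satisfies \eqref{eq:blocking}. Hence $S$ is not blocking, which proves \eqref{eq:sandwich}.

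If the active set at $\bu$ is not blocking, then \eqref{eq:blocking} gives a descent direction for $J$. At a local minimiser it is therefore blocking, and \eqref{eq:lower} gives $\lV(x,\bu)\geq J(x,\bu)$.

Finally, let $\delta$ be the maximum in \eqref{eq:tightness}. Using the active set at $\bu^\star$ in \eqref{eq:lower} gives $\lV(x,\bu)\geq V(x)-\delta$, while $J(x,\bu)\leq V(x)+\delta$.
\end{proof}

Thus a prediction supplies its own lower bound on the global optimum, and an accurate prediction supplies an accurate bound.

\subsection{Certification over a Region of Initial States}

The sign property also allows different initial states to be compared. An \emph{orthant at $x$} is a set
\[
    \{x':s_i(x_i'-x_i)\geq0,\ i=1,\ldots,n\},\qquad s\in\{-1,1\}^n.
\]

\begin{proposition}\label{prop:orthant}
Under the assumptions of Theorem~\ref{thm:duality}, suppose $V\leq c$ on a set $\mathcal P\subseteq\R^n$. Then $V(x)\leq c$ whenever every orthant at $x$ meets $\mathcal P$. In particular, the maximum of $V$ over an axis-aligned box is attained at a vertex.
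\end{proposition}

\begin{proof}
Let $\bu$ be a minimiser at $x$, with active set $S$. Since $S$ is blocking, Gordan's theorem of the alternative gives multipliers $\lambda_r\geq0$, not all zero, such that
\begin{equation}
    \sum_{r\in S}\lambda_rD_{\bu}h_r(x,\bu)=0.
\end{equation}
Set $\pi=\sum_{r\in S}\lambda_rD_xh_r(x,\bu)$, choose $s$ with $s_i\pi_i\geq0$ for all $i$, and take $x'\in\mathcal P$ in the corresponding orthant.

Suppose $V(x')<V(x)$. A minimiser $\bu'$ at $x'$ then satisfies $h_r(x',\bu')<h_r(x,\bu)$ for all $r\in S$. Theorem~\ref{thm:signs} gives $d=(d_x,d_{\bu})$ with $Dh_r(x,\bu)d<0$ on $S$ and $s_id_{x,i}\geq0$ for all $i$. This yields the contradiction
\begin{equation}
    0>\sum_{r\in S}\lambda_rDh_r(x,\bu)d=\pi d_x\geq0.
\end{equation}
Hence $V(x)\leq V(x')\leq c$. For the last statement, every orthant at a point of a box contains a vertex of that box.
\end{proof}

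Applied to the largest violation, this shows that a box of initial states is feasible if and only if its $2^n$ vertices are. More generally, the feasible states of a training set certify every state that they surround in the above sense, with no exceptional set.

\section{Feasibility Correction and Stability}
\label{sec:correction}

\subsection{Global Convergence of the Correction}

Fix $x$, and let $G(\bu)$ be the Jacobian of the stacked predicted states with respect to $\bu$. Given a current sequence $\bu$ and a weight $\mu\geq1$, consider the quadratic programme
\begin{subequations}\label{eq:qp}
\begin{align}
    \min_{d,\,s}\quad&s+\frac\mu2\bigl(\|G(\bu)d\|^2+\|d\|^2\bigr)\\
    \mathrm{s.t.}\quad&h_r(x,\bu)+D_{\bu}h_r(x,\bu)d\leq s,
    \quad1\leq r\leq m.
\end{align}
\end{subequations}
This is the correction problem of \cite[App.~A]{Wang2026} with a slack variable, which makes it a prox-linear step \cite{Drusvyatskiy2018}. We accept $\bu+d$ as the next iterate if $J(x,\bu+d)$ does not exceed the optimal value of \eqref{eq:qp}. Otherwise we double $\mu$ and solve again. The weight starts at one and is never reduced. Denote the accepted iterates by $\bu^\nu$, where $\bu^0$ is the prediction.

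\begin{theorem}[Global convergence]\label{thm:correction}
Suppose Assumption~\ref{ass:tn} holds and $J$ has the form \eqref{eq:objective}. For every bounded set of pairs $(x,\bu^0)$, there exist $\theta\in(0,1)$ and $C>0$ such that $g_\nu=J(x,\bu^\nu)-V(x)$ satisfies
\begin{align}
    g_{\nu+1}&\leq\min\{\theta g_\nu,\,Cg_\nu^2\},\label{eq:rate}\\
    J(x,\bu^\nu)-\lV(x,\bu^\nu)&\leq Cg_\nu\label{eq:gap}
\end{align}
for all $\nu\geq0$. At most $C$ steps are rejected, and $\bu^\nu$ converges to a global minimiser of $J(x,\cdot)$.
\end{theorem}

\begin{proof}
Taking $d=0$ in \eqref{eq:qp} shows that accepted steps do not increase $J$. The iterates therefore lie in a compact set
\[
    \mathcal K=\{(x,\bu):\|x\|\leq R,\ J(x,\bu)\leq R\}
\]
for some $R$. All constants below are uniform over $\mathcal K$. We omit the argument $x$ and write $D$ for $D_{\bu}$.

Let $\Lambda$ bound $\|Dh_r\|$ on the convex hull of $\mathcal K$. A solution of \eqref{eq:qp} satisfies $\|d\|^2/2\leq J(\bu)-s\leq\Lambda\|d\|$, so $\|d\|\leq2\Lambda$. Let $H$ bound the Hessians of the $h_r$ within distance $2\Lambda$ of this hull. Every step with $\mu\geq H$ is accepted. Hence the number of rejections is bounded, and $\mu(1+\|G\|^2)\leq\bar\mu$ for a constant $\bar\mu$. The successor $\bu^+$ of an iterate $\bu$ thus satisfies, for every $d$,
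\begin{equation}\label{eq:model}
    J(\bu^+)\leq\max_r\bigl[h_r(\bu)+Dh_r(\bu)d\bigr]
    +\frac{\bar\mu}2\|d\|^2.
\end{equation}

\emph{Uniform descent.} If $S$ is nonempty and not blocking, then
\[
    \max_{\|d\|\leq1}\ \min_{r\in S}\bigl(-Dh_r\,d\bigr)
\]
is continuous and positive at \emph{every} $(x,\bu)$. There are finitely many such $S$, so these functions have a common lower bound $\sigma\in(0,\Lambda]$ on $\mathcal K$.

Now take a point of $\mathcal K$ with $g=J(\bu)-V>0$. By \eqref{eq:sandwich}, the set $S=\{r:h_r(\bu)>V\}$ is not blocking. There is therefore $d$ such that
\begin{equation}\label{eq:slope}
    \|d\|\leq1,\qquad Dh_r(\bu)d\leq-\sigma\quad(r\in S).
\end{equation}
Let $t=\min\{g/(2\Lambda),\sigma/\bar\mu\}$. For $r\notin S$,
\[
    h_r(\bu)+tDh_r(\bu)d\leq J(\bu)-g+t\Lambda\leq J(\bu)-t\sigma,
\]
and the last bound also holds for $r\in S$. Substituting $td$ in \eqref{eq:model} gives $J(\bu^+)\leq J(\bu)-t\sigma/2$. As $g$ is bounded on $\mathcal K$, the ratio $t/g$ is bounded away from zero. This proves the first bound in \eqref{eq:rate}.

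\emph{Distance to a minimiser.} Let $\bv$ minimise $J(\bv)+(\sigma/2)\|\bv-\bu\|$. Then $J(\bv)\leq J(\bu)$, so $(x,\bv)\in\mathcal K$. If $J(\bv)>V$, the direction \eqref{eq:slope} at $\bv$ decreases $J$ at rate at least $\sigma$, contradicting minimality. Hence
\begin{equation}\label{eq:errorbound}
    J(\bv)=V,\qquad\|\bv-\bu\|\leq2g/\sigma.
\end{equation}
Taking $d=\bv-\bu$ in \eqref{eq:model} gives
\[
    J(\bu^+)-V\leq\frac{H+\bar\mu}2\|\bv-\bu\|^2
    \leq\frac{2(H+\bar\mu)}{\sigma^2}g^2,
\]
which completes \eqref{eq:rate}. Combining \eqref{eq:errorbound} with \eqref{eq:tightness} gives $J(\bu)-\lV(\bu)\leq4\Lambda g/\sigma$, which is \eqref{eq:gap}.

\emph{Convergence.} Let $(d,s)$ solve \eqref{eq:qp}. Every blocking set contains an index with $Dh_r(\bu)d\geq0$, so $s\geq\lV(\bu)$. Therefore
\[
    \|\bu^{\nu+1}-\bu^\nu\|^2
    \leq2\bigl(J(\bu^\nu)-\lV(\bu^\nu)\bigr)\leq2Cg_\nu.
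\]
The steps are summable by \eqref{eq:rate}, and the limit has cost $V$.
\end{proof}

By \eqref{eq:rate} and \eqref{eq:gap}, the computable gap $J-\lV$ falls below any $\varepsilon\in(0,1/2]$ after at most
\begin{equation}\label{eq:count}
    C'+\log_2\log_2(1/\varepsilon)
\end{equation}
quadratic programmes, where $C'$ is uniform over the bounded set. Let $J$ be the largest violation and, if $V(x)\neq0$, take $\varepsilon=\min\{|V(x)|,1/2\}$. At a strictly feasible state, we then reach $J<0$, so the nonlinear constraints hold \emph{exactly} after finitely many steps. At an infeasible state, we reach $\lV>0$, which proves infeasibility. In the remaining case $V(x)=0$, the iterates converge to a feasible sequence.

This conclusion does not involve the NMPC cost. It therefore supplies, at every strictly feasible state, the initial trajectory needed by backup schemes such as \cite{Hose2025,Clement2026}.

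\subsection{Exponential Stability of the Corrected Controller}
\label{sec:stability}

Suppose $f(0,0)=0$. Let $\mathcal U$ be a compact interval, let $\mathcal X$ be defined by compact intervals for the first and last state components, and let $\mathcal X_f\subseteq\mathcal X$ be a compact axis-aligned box. Assume that each set contains the origin in its interior, and write $|z|_{\mathcal Z}=\inf\{t>0:z\in t\mathcal Z\}$.

\begin{assumption}\label{ass:terminal}
There exist $\rho\in(0,1)$ and a terminal law $\kappa_f$ such that, for all $x\in\mathcal X_f$,
\begin{equation}\label{eq:terminal}
    |\kappa_f(x)|_{\mathcal U}\leq|x|_{\mathcal X_f},\qquad
    |f(x,\kappa_f(x))|_{\mathcal X_f}\leq\rho|x|_{\mathcal X_f}.
\end{equation}
There also exists $c_0$ such that, for all $(x,u)$,
\begin{equation}\label{eq:inverse}
    \|x\|\leq c_0\bigl(\|f(x,u)\|+|u|\bigr).
\end{equation}
\end{assumption}

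Condition \eqref{eq:inverse} is automatic for exact sampling of a globally Lipschitz system with $F(0)=0$, by Gr\"onwall's inequality in reverse time. We use the cost
\begin{multline}\label{eq:cost}
    J(x,\bu)=\max\Bigl\{\max_{0\leq j<N}\rho^{-j}|u_j|_{\mathcal U},\\
    \max_{1\leq j<N}\rho^{-j}|x_j|_{\mathcal X},\
    \rho^{-N}|x_N|_{\mathcal X_f}\Bigr\}.
\end{multline}
It has the form \eqref{eq:objective}, and $J\leq1$ implies that all predicted constraints hold. Starting from a prediction $\bu_{\mathrm{NN}}(x)$, let $\hat\bu(x)$ be the first iterate satisfying
\begin{equation}\label{eq:stop}
    J(x,\hat\bu)\leq(1+\eta)\lV(x,\hat\bu).
\end{equation}
The controller applies the first input of $\hat\bu(x)$.

\begin{theorem}[Exponential stability]\label{thm:stability}
Suppose Assumptions~\ref{ass:tn} and~\ref{ass:terminal} hold, $J$ is given by \eqref{eq:cost}, and $\|\bu_{\mathrm{NN}}(x)\|\leq c_{\mathrm{NN}}\|x\|$ for some $c_{\mathrm{NN}}$. Let $0<\eta\leq1$ satisfy $\rho(1+\eta)<1$, and define
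\begin{equation}
    \Omega=\{x:V(x)\leq1/(1+\eta)\}.
\end{equation}
There exist $a,b,C>0$, independent of $\eta$, with the following properties. At every $x\in\Omega$, the correction stops after at most $C(1+\log(1/\eta))$ quadratic programmes and returns a feasible sequence. The set $\Omega$ is positively invariant, and closed-loop trajectories starting in it satisfy
\begin{equation}\label{eq:decay}
    \|x_k\|\leq\frac ba\bigl(\rho(1+\eta)\bigr)^k\|x_0\|.
\end{equation}
\end{theorem}

\begin{proof}
Iterating \eqref{eq:inverse} bounds $\|x\|$ by a multiple of $\|x_N\|+\|\bu\|$, and hence by a multiple of $J(x,\bu)$. In particular, $\{V\leq1\}$ is bounded. On this set, local Lipschitz continuity of $f$ and the bound on the predictor give
\begin{equation}\label{eq:valuebounds}
    a\|x\|\leq V(x)\leq J(x,\bu_{\mathrm{NN}}(x))\leq b\|x\|
\end{equation}
for some $a,b>0$.

Theorem~\ref{thm:correction} now yields $J-\lV\leq C_1\theta^\nu V(x)$ at the $\nu$th iterate, with $C_1$ and $\theta$ uniform on $\{V\leq1\}$. Once $C_1\theta^\nu\leq\eta/2$, we have $\lV\geq V/2$ and $J-\lV\leq\eta\lV$. Thus \eqref{eq:stop} holds after the stated number of steps. By \eqref{eq:sandwich},
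\begin{equation}
    J(x,\hat\bu)\leq(1+\eta)V(x)\leq1,
\end{equation}
so $\hat\bu$ is feasible.

At the successor state $x^+$, consider the shifted sequence with $\kappa_f(\hat x_N)$ appended. Each retained term of \eqref{eq:cost} is multiplied by $\rho$. By \eqref{eq:terminal} and $\mathcal X_f\subseteq\mathcal X$, each new term is at most $\rho^{1-N}|\hat x_N|_{\mathcal X_f}$. Consequently,
\begin{equation}
    V(x^+)\leq\rho J(x,\hat\bu)\leq\rho(1+\eta)V(x).
\end{equation}
This proves invariance, and \eqref{eq:decay} follows from \eqref{eq:valuebounds}.
\end{proof}

The theorem holds for every Lipschitz predictor that is exact at the equilibrium, whatever its approximation error elsewhere. By Proposition~\ref{prop:orthant}, a box lies in $\Omega$ as soon as its vertices do.

Moreover, every compact set $\mathcal D$ of strictly feasible states lies in $\Omega$ for suitable parameters. To see this, let $V_1$ be the value of \eqref{eq:cost} with $\rho=1$. It is upper semicontinuous, so $\max_{\mathcal D}V_1<1$. Since $V\leq\rho^{-N}V_1$ and \eqref{eq:terminal} remains valid when $\rho$ increases, it suffices to take $\rho$ close to one and $\eta$ small. The price is a slower guaranteed decay.

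\section{Necessity of the Chain Structure}
\label{sec:necessity}

A \emph{sign pattern} specifies $\Sigma_{il}\in\{-1,0,1\}$ for $1\leq i\leq n$, $0\leq l\leq n$ and $l\neq i$. A system $\dot x=F(w)$ has this pattern if $F$ is twice continuously differentiable and globally Lipschitz, and $\sgn(\partial F_i/\partial w_l)=\Sigma_{il}$ everywhere. The graph of $\Sigma$ has an arc $l\to i$ whenever $\Sigma_{il}\neq0$.

\begin{theorem}[Characterisation]\label{thm:converse}
Fix a sampling period, a sign pattern $\Sigma$ in whose graph every state is reachable from the input, and a set $I\subseteq\{1,\ldots,n\}$. Consider exact zero-order-hold discretisations, with possibly stage-dependent interval constraints on the inputs, on the states indexed by $I$, and on all terminal state components. The following are equivalent.
\begin{enumerate}
\item[(i)] For every system with pattern $\Sigma$, every horizon, every initial state and all feasible constraints, each local minimiser of the largest violation is feasible.
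\item[(ii)] After renumbering the states and reversing the signs of some of them, $\Sigma$ is the pattern of a cooperative chain and $I\subseteq\{1,n\}$.
\end{enumerate}
If (ii) fails, there is a strictly feasible instance with an infeasible local minimiser at which the linearised constraints are inconsistent.
\end{theorem}

That (ii) implies (i) follows from Proposition~\ref{prop:chains} and Theorem~\ref{thm:duality}. The rest is proved in Appendix~\ref{app:necessity}. Thus a global guarantee for any other pattern must use more information than the signs of the couplings.

Theorem~\ref{thm:duality} also fails for additive costs. Take $n=N=1$, $f(x,u)=x+\epsilon u+u^3$ and $x=-2$. For small $\epsilon>0$, Assumption~\ref{ass:tn} holds, but $u^2+f(x,u)^2$ has a local minimum near $u=0$ with value close to $4$, whereas its value at $u=1$ is close to $2$.

\section{Coupled-Tanks System}
\label{sec:tanks}

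The benchmark of \cite{Wang2026} has dynamics
\begin{equation}
    f(x,u)=\begin{bmatrix}
    x_1-c_1\sqrt{x_1}+c_uu\\
    x_2+c_1\sqrt{x_1}-c_2\sqrt{x_2}
    \end{bmatrix},
\end{equation}
with $c_1\approx0.5304$, $c_2\approx0.5712$ and $c_u>0$. Here $x_1,x_2$ are the tank levels. The constraints are $x\in[0.1,30]^2$ and $u\in[0,24]$, and the reference is $x_{\mathrm{ref}}\approx(17.396,15)$.

Outside $[0.1,30]$, replace the square root by a smooth extension with slope in $(0,1.7]$. This changes no feasible trajectory. The diagonal entries of $D_xf$ are then at least $1-1.7c_2>0.02$, so Proposition~\ref{prop:chains}(b) applies. The averaged state Jacobians are triangular with uniformly bounded inverses, which gives \eqref{eq:inverse} in deviation variables. Since $n=2$, all state constraints are covered by \eqref{eq:variables}.

Our results require a terminal box. We take
\begin{equation}
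    \mathcal X_f=x_{\mathrm{ref}}+[-1.5,1.5]\times[-3,3],
\end{equation}
which contains the terminal ellipsoid of \cite{Wang2026}, and $\kappa_f\equiv u_{\mathrm{ref}}$. On this box,
\[
    0.06\leq\frac{c_1}{2\sqrt{x_1}}\leq0.067,\qquad
    \frac{c_2}{2\sqrt{x_2}}\geq0.067.
\]
After scaling by the half-widths of the box, the row sums of $D_xf$ are at most $0.94$ and $1-0.067+0.067/2<0.97$. Hence \eqref{eq:terminal} holds for every $\rho\in[0.97,1)$.

With this terminal set, for every horizon, the correction restores exact feasibility from every prediction at every strictly feasible state. The network in \cite{Wang2026} is Lipschitz and exact at the reference by construction. With the cost \eqref{eq:cost}, Theorem~\ref{thm:stability} therefore applies for all values of its weights.

\section{Conclusion}
\label{sec:conclusion}

For single-input cooperative chains with interval constraints on the input, end states and terminal state, linearisation suffices to restore feasibility globally and to certify objectives of maximum type. Under terminal and growth conditions, the corrected controller is exponentially stabilising without any accuracy requirement on the predictor. Among single-input sign patterns in which the input reaches every state, this is the only structure that always excludes spurious minimisers. Our iteration bounds are uniform on bounded sets of states and predictions, but we have not shown their constants to be polynomial in the horizon or the chain length. That question, and the characterisation for several inputs, remain open.

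\appendices

\section{Sign Invariance}
\label{app:signs}

\begin{proof}[Proof of Proposition~\ref{prop:chains}]
(a) Append the equation $\dot u=0$. The difference of two solutions satisfies $\dot z=A(t)z$, where $A(t)$ is the Jacobian averaged over the segment joining them. For coincident solutions, this is the variational equation. The matrix $A(t)$ is tridiagonal, and each off-diagonal entry is either always positive or always zero. Let $\Phi(t)$ be the transition matrix.

The matrix of $k\times k$ minors of $\Phi(t)$ solves $\dot\Xi=A^{[k]}(t)\Xi$, $\Xi(0)=I$, where $A^{[k]}$ is the additive compound. For tridiagonal $A$, each off-diagonal entry of $A^{[k]}$ is either zero or a specified off-diagonal entry of $A$ \cite{Schwarz1970,Margaliot2019}. Thus $A^{[k]}(t)$ has nonnegative off-diagonal entries, and its graph depends neither on $t$ nor on the solutions. After a scalar shift of the diagonal, the Peano--Baker series shows that an entry of $\Xi(\Delta t)$ is positive if the graph has a corresponding directed path, possibly of length zero, and vanishes otherwise. We may therefore take $\mathcal M$ to consist of the matrices $\Phi(\Delta t)$ with the input row deleted.

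(b), (c) Let $\mathcal M$ consist of the averages of $Df$ over segments. Row $i$ of $M\in\mathcal M$ has entries $a_i,b_i,c_i$ in columns $i-1,i,i+1$, with $c_n=0$. Averaging preserves their signs and the assumed inequalities. Define
\[
    r_1=0,\qquad q_i=b_i-a_ir_i,\qquad r_{i+1}=c_i/q_i.
\]
In both cases, induction gives $q_i>0$ and $0\leq r_i<1$, with $r_{i+1}>0$ exactly when $c_i>0$. Row $i$ of $M$ equals
\[
    a_i(e_{i-1}+r_ie_i)+q_i(e_i+r_{i+1}e_{i+1}),
\]
where $e_0,\ldots,e_n$ are the unit row vectors and $e_{n+1}=0$. Hence $M$ is a product of two nonnegative bidiagonal matrices with fixed zero patterns. Each minor of a bidiagonal matrix is the product of the diagonal entries of the corresponding submatrix. The Cauchy--Binet formula completes the proof.
\end{proof}

Theorem~\ref{thm:signs} rests on two lemmas. Given $M_0,\ldots,M_{N-1}\in\mathcal M$, consider
\begin{equation}\label{eq:ltv}
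    \xi_{j+1}=M_j\begin{bmatrix}v_j\\\xi_j\end{bmatrix}.
\end{equation}
Let $Z$ be the matrix mapping $(\xi_0,v_0,\ldots,v_{N-1})$ to $\xi_0$ and the variables corresponding to \eqref{eq:variables}. It has full column rank $n+N$.

\begin{lemma}\label{lem:minors}
The sign of each maximal minor of $Z$ is independent of $M_0,\ldots,M_{N-1}\in\mathcal M$.
\end{lemma}

\begin{proof}
Regard $v_j$ and $\xi_{j,i}$ as linear forms on $\R^{n+N}$. Select $n+N$ rows of $Z$. Their minor is the coefficient of the exterior product of the selected forms. For $S\subseteq\{1,\ldots,n\}$, let $\xi_{j,S}$ be the exterior product of the $\xi_{j,i}$, $i\in S$, in increasing order. Empty products and minors equal one. By \eqref{eq:ltv},
\begin{multline}\label{eq:wedge}
    \xi_{j+1,S}=\sum_{|T|=|S|}\det M_j[S,T]\ \xi_{j,T}\\
    +v_j\wedge\sum_{|T|=|S|-1}\det M_j[S,\{0\}\cup T]\ \xi_{j,T},
\end{multline}
where $T\subseteq\{1,\ldots,n\}$.

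We multiply the selected forms in decreasing order of stage. After stage $j$ has been processed, any term that lacks one of $v_j,\ldots,v_{N-1}$ may be discarded, because no remaining form involves these inputs. We claim that, for $j=N,\ldots,1$, what remains is
\begin{equation}\label{eq:induction}
    \pm\,v_{N-1}\wedge\cdots\wedge v_j\wedge\sum_Sc_{j,S}\,\xi_{j,S}.
\end{equation}
Here the sign and the common size of the sets $S$ depend only on the selection. Each $c_{j,S}$ is a sum of products of minors of the $M_l$, over an index set that also depends only on the selection and on $S$.

The claim is clear for $j=N$. To pass from $j+1$ to $j$, substitute \eqref{eq:wedge}. If $v_j$ is selected, multiplication by $v_j$ annihilates the second sum. Otherwise the first sum lacks $v_j$ and is discarded. Both cases give an expression of the form \eqref{eq:induction}.

Next, if $\xi_{j,1}$ is selected, place it immediately to the left of the sum. If $n>1$ and $\xi_{j,n}$ is selected, place it to the right. These moves contribute a sign common to all terms. Since $1$ and $n$ are the extreme indices, each resulting product either vanishes or is already in increasing order. This proves the claim.

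At stage zero, treat $v_0$ in the same way and multiply by the selected components of $\xi_0$. Only the complementary set $S$ survives. The minor is therefore a fixed sign times a fixed sum of products of minors of the $M_l$. By Assumption~\ref{ass:tn}, this sum is always positive or always zero.
\end{proof}

The next lemma is standard in the theory of oriented matroids.

\begin{lemma}\label{lem:covectors}
If two matrices $Z,Z'$ of full column rank have the same signs of corresponding maximal minors, then their column spaces have the same sign vectors.
\end{lemma}

\begin{proof}
Every vector $z$ in a subspace is a sum of vectors of minimal nonempty support in that subspace, whose nonzero entries agree in sign with those of $z$ \cite{Rockafellar1969}. If $Z$ has $k$ columns, such a vector vanishes on some set $R$ of $k-1$ independent rows. It is then a multiple of the vector whose $e$th entry is the determinant formed by the rows $R$ followed by row $e$. The same multiple of the corresponding vector for $Z'$ belongs to the column space of $Z'$ and has the same signs. Summing these replacements involves no cancellation, and gives a vector with the signs of $z$. The reverse inclusion follows by symmetry.
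\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:signs}]
The matrix $DY(p)$ is of the form $Z$, with the Jacobians along the trajectory as the $M_j$. By \eqref{eq:secant}, the difference of two trajectories also satisfies a system \eqref{eq:ltv}. Thus $Y(p')-Y(p'')$ lies in the column space of another such matrix. Lemmas~\ref{lem:minors} and~\ref{lem:covectors} give both assertions.
\end{proof}

\section{Construction of Spurious Minimisers}
\label{app:necessity}

For a linear system $\dot x=Ax+Bu$, write $\Theta=[B\ A]$, and let $k(t)=e^{tA}B$ be its impulse response. Call $\Theta$ \emph{compatible} with $\Sigma$ if each $\Theta_{il}$, $l\neq i$, is zero or has sign $\Sigma_{il}$.

Fix a terminal time $T$. A \emph{response matrix} has entries
\begin{equation}
    K_{ab}=k_{i_a}(s_a-t_b),
\end{equation}
where $0\leq t_b<s_a\leq T$, and either $s_a=T$ or $i_a\in I$. It describes the effect of inputs at times $t_b$ on constrained states at times $s_a$.

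\begin{lemma}\label{lem:trap}
Suppose two compatible systems $\Theta,\Theta'$ have response matrices $K,K'$, for the same indices and times, which are either
\begin{enumerate}
\item[(a)] nonzero scalars of opposite signs, or
\item[(b)] $2\times2$ matrices with positive entries and nonzero determinants of opposite signs.
\end{enumerate}
Then the last assertion of Theorem~\ref{thm:converse} holds.
\end{lemma}

\begin{proof}
The hypotheses are strict inequalities, so a small perturbation gives both systems exactly the pattern $\Sigma$. The response to a unit input held for a short period $\tau$ is $\tau(k(t)+o(1))$. After rounding the times to multiples of $\tau$, the hypotheses therefore hold for the sampled responses, which we again denote by $K,K'$. Multiplying both systems by $\tau/\Delta t$ converts $\tau$ to the prescribed sampling period. Exchanging the systems if necessary, assume $\det K>0>\det K'$. Take the initial state to be zero.

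Let $y$ now collect all constrained variables. We first find $\lambda\neq0$ such that $\lambda^\top y=0$ for every trajectory of $\Theta$, while some trajectory $y'$ of $\Theta'$ satisfies
\begin{equation}\label{eq:witness}
    \sgn(\lambda_e)\,y'_e\geq2\qquad\text{whenever }\lambda_e\neq0.
\end{equation}
We assign weights to the selected states and zero weight to the other states. The identity $\lambda^\top y=0$ then determines the weights of all inputs.

In case (a), give the selected state weight $1$. The selected input has negative weight. Setting this input to $-1$ makes the selected state of $\Theta'$ positive.

In case (b), choose $r,r'$ with
\[
    \frac{K_{12}}{K_{22}}<r<\frac{K_{11}}{K_{21}},\qquad
    \frac{K'_{11}}{K'_{12}}<r'<\frac{K'_{21}}{K'_{22}}.
\]
Give the selected states weights $(1,-r)$. The selected inputs have weights $-K^\top(1,-r)^\top$, with signs $(-,+)$. Setting these inputs to $(-1,r')$ gives the selected states of $\Theta'$ the signs $(+,-)$.

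In both cases, give the other inputs sufficiently small values with the signs of their weights. Scaling the trajectory yields \eqref{eq:witness}.

Take $L>\|y'\|_\infty$. Impose $1\leq\sgn(\lambda_e)y_e\leq L$ where $\lambda_e\neq0$, and $|y_e|\leq L$ elsewhere. Let $\chi:\R\to[0,1]$ be smooth, equal to one near zero, and supported in $[-1,1]$. Define
\begin{equation}
    F_i(w)=\sum_{l=0}^n\int_0^{w_l}
    \bigl[\Theta'_{il}+\chi(z/\delta)(\Theta_{il}-\Theta'_{il})\bigr]\,dz.
\end{equation}
This system has pattern $\Sigma$, and $F(w)-\Theta'w=O(\delta)$ uniformly in $w$. For small $\delta>0$, the inputs generating $y'$ are therefore strictly feasible for $F$.

For inputs near zero, however, the trajectories of $F$ coincide with those of $\Theta$. They satisfy $\lambda^\top y=0$, so some $e$ with $\lambda_e\neq0$ has $\sgn(\lambda_e)y_e\leq0$. The largest violation is thus at least one near $\bu=0$, and equals one there. The same identity shows that the constraints linearised at $\bu=0$ are inconsistent.
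\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Suppose (ii) fails. By reachability, the graph has a directed spanning tree rooted at the input. For any such tree, we can reverse the signs of states so that all its arcs are positive. We verify the hypothesis of Lemma~\ref{lem:trap} in three cases. Unspecified matrix entries are zero.

\emph{Case 1: some spanning tree is not a path.} It has two leaves $i\neq j$. Give its arcs unit weight in both systems, and set $A_{ii}=1$ in $\Theta$ and $A_{jj}=1$ in $\Theta'$. The responses at both leaves are positive for $t>0$. In each system, one grows exponentially and the other is a monomial. Thus $k_i/k_j\to\infty$ and $k'_i/k'_j\to0$. The terminal states $i,j$, with inputs at lags $1$ and $t$ for large $t$, satisfy (b).

Otherwise every spanning tree is a path, and we number the states along one of them. There is no arc $l\to i$ with $l<i-1$, since substituting it for $i-1\to i$ would give a tree that branches. In the remaining cases, let $\Theta$ have unit weights on the path, so that
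\begin{equation}\label{eq:monomials}
    k_i(t)=t^{i-1}/(i-1)!.
\end{equation}

\emph{Case 2: the pattern is not a cooperative chain.} There is then an arc $j\to i$, $j>i$, of sign $\varsigma$, such that $\varsigma=-1$ or $q\coloneqq j-i+1\geq3$. Obtain $\Theta'$ from $\Theta$ by giving this arc weight $\varsigma$ and setting $A_{ll}=1$ for $i\leq l\leq j$. The Laplace transforms of its responses are
\begin{equation}
    \hat k'_j(s)=\frac{s^{1-i}}{(s-1)^q-\varsigma},\qquad
    \hat k'_i(s)=(s-1)^{q-1}\hat k'_j(s).
\end{equation}

If $\varsigma=-1$, the rightmost poles of $\hat k'_i$ are the simple nonreal pair $1+e^{\pm\mathrm i\pi/q}$. Hence $k'_i$ takes negative values, whereas $k_i>0$. This gives (a).

If $\varsigma=1$ and $q\geq3$, then $k'_i,k'_j>0$ for $t>0$. In $\hat k'_i-\hat k'_j$, the pole at $2$ cancels, and the rightmost poles are the simple nonreal pair $1+e^{\pm2\pi\mathrm i/q}$. Thus $k'_i-k'_j$ changes sign at arbitrarily large times. In particular, there exist $t<t'$ with
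\[
    k'_i(t)/k'_j(t)<1<k'_i(t')/k'_j(t').
\]
By \eqref{eq:monomials}, $k_i/k_j$ is strictly decreasing. The terminal states $i,j$ and the lags $t,t'$ therefore satisfy (b).

\emph{Case 3: the pattern is a cooperative chain, but some $i\in I$ has $1<i<n$.} Obtain $\Theta'$ from $\Theta$ by setting $A_{nn}=n$. Select the inputs at times $0$ and $1$, state $i$ at time $2$, and state $n$ at the terminal time $T$. In both systems, the ratio of the two entries of the first row is $2^{i-1}\geq2$. For the second row and large $T$,
\[
    \frac{k_n(T)}{k_n(T-1)}<2,\qquad
    \frac{k'_n(T)}{k'_n(T-1)}\geq e^n>2^{i-1},
\]
by \eqref{eq:monomials} and $\dot k'_n\geq nk'_n$, respectively. The determinants have opposite signs, which gives (b).
\end{proof}

\begin{thebibliography}{99}

\bibitem{Parisini1995}
T.~Parisini and R.~Zoppoli, ``A receding-horizon regulator for nonlinear systems and a neural approximation,'' \emph{Automatica}, vol.~31, 1995.

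\bibitem{Zhang2019}
X.~Zhang, M.~Bujarbaruah, and F.~Borrelli, ``Safe and near-optimal policy learning for model predictive control using primal-dual neural networks,'' arXiv:1906.08257, 2019.

\bibitem{Hertneck2018}
M.~Hertneck, J.~K\"ohler, S.~Trimpe, and F.~Allg\"ower, ``Learning an approximate model predictive controller with guarantees,'' \emph{IEEE Control Syst. Lett.}, vol.~2, 2018.

\bibitem{Tokmak2023}
A.~Tokmak, C.~Fiedler, M.~N. Zeilinger, S.~Trimpe, and J.~K\"ohler, ``Automatic nonlinear MPC approximation with closed-loop guarantees,'' arXiv:2312.10199, 2023.

\bibitem{Alsmeier2026}
H.~Alsmeier, M.~Pfefferkorn, and R.~Findeisen, ``Certified neural approximation of robust nonlinear model predictive control,'' arXiv:2610.29559, 2026.

\bibitem{Hose2025}
H.~Hose, J.~K\"ohler, M.~N. Zeilinger, and S.~Trimpe, ``Approximate nonlinear model predictive control with safety-augmented neural networks,'' \emph{IEEE Trans. Control Syst. Technol.}, 2025.

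\bibitem{Clement2026}
M.-L. Clement \emph{et al.}, ``Safe approximate nonlinear model predictive control without expert demonstrations,'' arXiv:2603.24503, 2026.

\bibitem{DoffSotta2022}
M.~Doff-Sotta and M.~Cannon, ``Difference of convex functions in robust tube nonlinear MPC,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2022.

\bibitem{Vaupel2020}
Y.~Vaupel \emph{et al.}, ``Accelerating nonlinear model predictive control through machine learning,'' \emph{J. Process Control}, vol.~92, 2020.

\bibitem{Wang2026}
A.~A. Wang, K.~Margellos, and M.~Cannon, ``Stability certification for approximate nonlinear model predictive control,'' arXiv:2611.18401, 2026.

\bibitem{Robinson1972}
S.~M. Robinson, ``Extension of Newton's method to nonlinear functions with values in a cone,'' \emph{Numer. Math.}, vol.~19, 1972.

\bibitem{BurkeFerris1995}
J.~V. Burke and M.~C. Ferris, ``A Gauss--Newton method for convex composite optimization,'' \emph{Math. Program.}, vol.~71, 1995.

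\bibitem{Drusvyatskiy2018}
D.~Drusvyatskiy and A.~S. Lewis, ``Error bounds, quadratic growth, and linear convergence of proximal methods,'' \emph{Math. Oper. Res.}, vol.~43, 2018.

\bibitem{Mayne1981}
D.~Q. Mayne, E.~Polak, and A.~J. Heunis, ``Solving nonlinear inequalities in a finite number of iterations,'' \emph{J. Optim. Theory Appl.}, vol.~33, 1981.

\bibitem{Rantzer2014}
A.~Rantzer and B.~Bernhardsson, ``Control of convex-monotone systems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2014.

\bibitem{Schwarz1970}
B.~Schwarz, ``Totally positive differential systems,'' \emph{Pacific J. Math.}, vol.~32, 1970.

\bibitem{Margaliot2019}
M.~Margaliot and E.~D. Sontag, ``Revisiting totally positive differential systems: A tutorial and new results,'' \emph{Automatica}, vol.~101, 2019.

\bibitem{Lindstrom1973}
B.~Lindstr\"om, ``On the vector representations of induced matroids,'' \emph{Bull. London Math. Soc.}, vol.~5, 1973.

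\bibitem{Postnikov2006}
A.~Postnikov, ``Total positivity, Grassmannians, and networks,'' arXiv:math/0609764, 2006.

\bibitem{Rockafellar1969}
R.~T. Rockafellar, ``The elementary vectors of a subspace of $R^N$,'' in \emph{Combinatorial Mathematics and Its Applications}. Univ. North Carolina Press, 1969.

\bibitem{Muller2016}
S.~M\"uller, E.~Feliu, G.~Regensburger, C.~Conradi, A.~Shiu, and A.~Dickenstein, ``Sign conditions for injectivity of generalized polynomial maps with applications to chemical reaction networks and real algebraic geometry,'' \emph{Found. Comput. Math.}, vol.~16, 2016.

\bibitem{Braess1986}
D.~Braess, \emph{Nonlinear Approximation Theory}. Springer, 1986.

\end{thebibliography}

\end{document}
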